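\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\title{A Level Set Method with Cutting Planes and Optimal Complexity for Problems with Several Least-Squares Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level set methods solve a least-squares constrained problem, such as nuclear norm minimization with a noise bound, through a sequence of regularized least-squares problems. Their superlinear convergence theory is local and is limited to one constraint. We determine how many subproblems are needed for any number $k$ of constraints and a general convex regularizer. Our method reaches accuracy $\varepsilon$ from a cold start with $O(\sqrt{k\log(1/\varepsilon)}+k\log(2k\kappa))$ subproblems, where $\kappa$ is a growth constant of the Lagrangian. The leading term is the square root of the classical cutting plane bound. No nondegeneracy, semismoothness or error bound for the multipliers is required. We also prove that the leading term is optimal in both $k$ and $\varepsilon$, even for randomized methods whose subproblems have arbitrary convex piecewise quadratic losses with polynomially many kinks. The upper bound extends to smooth convex conic constraints, given a good primal starting point.
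\end{abstract}

\section{Introduction}

The subject of this paper is the problem with several least-squares constraints
\begin{equation}\label{eq:cp}\tag{CP}
\min_X\ R(X)\quad\text{s.t.}\quad \|\cA_iX-b_i\|\leqslant\varrho_i,\qquad i=1,\ldots,k.
\end{equation}
Here $R$ is a proper closed convex function on a Euclidean space and is bounded below, each $\cA_i$ is a linear mapping into $\bR^{p_i}$, and $\varrho_i>0$. The leading example is the nuclear norm on $\bR^{m\times n}$. Several constraints arise when the measurements come from sources with different noise levels, or when an overall bound on the misfit is supplemented by bounds on groups of measurements.

Fast solvers are mostly designed for the regularized problem
\begin{equation}\label{eq:ls}\tag{LS}
\min_X\ \lambda R(X)+\frac12\|\mathcal{B}X-d\|^2 .
\end{equation}
It is therefore natural to ask how many problems of this kind one must solve in order to solve \eqref{eq:cp} to accuracy $\varepsilon$.

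For $k=1$, level set methods reduce \eqref{eq:cp} to a scalar equation \cite{BF,ABDFR}. Li, Sun and Toh \cite{LST} use \eqref{eq:ls} as the subproblem and find $\lambda$ by bisection, which takes $O(\log(1/\varepsilon))$ solves. Li, Sun and Yuan \cite{LSY} replace bisection by secant iterations for polyhedral gauges. Ma, Ma and Sun \cite{MMS}, whose work is our starting point, treat the nuclear norm. They show that the residual, as a function of $\lambda$, has a positive Clarke Jacobian and is semismooth, so that the secant method is locally superlinear. The order that they guarantee depends on the order of semismoothness, which they control by constraint nondegeneracy. Without such a condition, projections onto spectrahedra can have arbitrarily low order \cite{CMS}.

For $k\geqslant2$, there is no scalar equation, and the nonsingularity result has no analogue because the multipliers need not be unique. The best global bounds that we know are linear in $\log(1/\varepsilon)$. Cutting plane methods on the Lagrangian dual need $O(k\log(1/\varepsilon))$ subproblems \cite{NY,UKKL,Xu}. When $R$ is quadratic, path-following methods need $O(\sqrt k\log(1/\varepsilon))$ linear systems \cite{NN}. Stabilized sequential quadratic programming (SQP) is locally superlinear for smooth degenerate programs \cite{Wright,FS,WWH}. Its analysis rests on an error bound for the multipliers, which can have an arbitrarily large constant and can fail for nonpolyhedral problems \cite{MS}.

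We obtain a global superlinear bound without any such property. Our method keeps a convex body $K$ of candidate multipliers and solves one subproblem for a whole cube of radius $\beta$ around the centroid of $K$. Either the solution reduces the primal error by a factor proportional to $\beta$, or it gives a cut that removes a constant fraction of $K$. Every cut preserves a cube of radius $\beta$ around the optimal multiplier. Hence there are only $O(k\log(1/\beta))$ cuts in the entire run, however small $\varepsilon$ is. The other steps number about $\log(1/\varepsilon)/\log(1/\beta)$, and we choose $\beta$ to balance the two counts.

Our contributions are the following.
\begin{enumerate}
\item We solve \eqref{eq:cp} with $O(\sqrt{k\log(1/\varepsilon)}+k\log(2k\kappa))$ inexactly solved subproblems (Theorem~\ref{th:upper}). The only hypothesis is quadratic growth of the Lagrangian in the fitted values $\cA_iX$, with constant $\kappa$. For the nuclear norm, each subproblem is an instance of \eqref{eq:ls} with $k$ more measurements and $k$ more diagonal entries. A variant that needs no problem constants has error $\exp(-\Omega(N^2/k))$ after $N$ subproblems.
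\item We extend the bound to smooth convex conic constraints, with no initial estimate of the multiplier (Theorem~\ref{th:conic}).
\item We prove the matching lower bound $\Omega(\sqrt{k\log(1/\varepsilon)})$ for small $\varepsilon$ (Theorem~\ref{th:lower}). It holds with $\kappa=4$, for randomized methods, and for a class of subproblems that includes those of Lagrangian methods and of the penalty and stabilized forms of SQP.
\end{enumerate}

Several ingredients are classical. The subproblem combines the dual box of the Boxstep method \cite{MHB} with the linearized $\ell_1$ penalty of \cite{Fletcher}. The cuts are those of the method of centers of gravity, and the lower bound builds on the nested constructions of \cite{NY}. Measuring progress by the volume of an inflated localization set is an idea from contextual search \cite{LPS}. Local rates of the form $\exp(-cN^2)$ are known for greedy quasi-Newton methods \cite{RN}, which learn a Hessian while they converge.

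Section 2 states the hypothesis and a volume estimate. Section 3 presents the method and its analysis, and Section 4 proves the lower bound. Section 5 lists what remains open.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_2$ for the spectral norm. We set $\cA X:=(\cA_1X,\ldots,\cA_kX)\in\bR^p$ and $b:=(b_1,\ldots,b_k)$, and split other vectors $z\in\bR^p$ into blocks $z_i$ in the same way. The cube $[-1,1]^k$ is denoted by $\mathbb{B}_\infty$. A convex body is a compact convex set with nonempty interior. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute in our results.

\section{Preliminaries}

After dividing $\cA_i$ and $b_i$ by $\varrho_i$, we assume that $\varrho_i=1$. Define
\[
c_i(X):=\frac12\bigl(\|\cA_iX-b_i\|^2-1\bigr),\qquad \cL(X,\mu):=R(X)+\langle\mu,c(X)\rangle .
\]

\begin{assumption}\label{as}
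Problem \eqref{eq:cp} has a solution $X^*$ with finite value $R^*$, and there are $\mu^*\in[0,1]^k$ and $\kappa\geqslant1$ such that
\begin{equation}\label{eq:growth}
\cL(X,\mu^*)\geqslant R^*+\frac1{2\kappa}\|\cA(X-X^*)\|^2\qquad\text{for all }X.
\end{equation}
\end{assumption}

Taking $X=X^*$ gives $\langle\mu^*,c(X^*)\rangle=0$, so $\mu^*$ is a Lagrange multiplier. The bound $\mu^*_i\leqslant1$ only fixes the scale of $R$. Neither $X^*$ nor $\mu^*$ has to be unique. The next result shows that \eqref{eq:growth} follows from a simple condition on kernels.

\begin{proposition}\label{prop:growth}
Let $X^*$ solve \eqref{eq:cp} with a Lagrange multiplier $\mu^*\in[0,1]^k$. Let $\cA_0$ be a linear mapping, possibly zero, such that $R-\frac12\|\cA_0\,\cdot\|^2$ is convex. If
\[
\ker\cA_0\cap\bigcap_{i:\,\mu_i^*>0}\ker\cA_i\subset\ker\cA ,
\]
then \eqref{eq:growth} holds for some $\kappa$. If all $\mu_i^*$ are positive, it holds with $\kappa=1/\min_i\mu_i^*$.
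\end{proposition}
\begin{proof}
Let $q(H):=\frac12\|\cA_0H\|^2+\frac12\sum_i\mu_i^*\|\cA_iH\|^2$. The function $\cL(\cdot,\mu^*)-q(\cdot-X^*)$ is convex, and its subdifferential at $X^*$ equals that of $\cL(\cdot,\mu^*)$. It is thus minimized at $X^*$, that is, $\cL(X,\mu^*)\geqslant R^*+q(X-X^*)$. This gives the second claim. Under the kernel condition, $q$ dominates a positive multiple of $\|\cA\,\cdot\|^2$, which gives the first.
\end{proof}

For example, it suffices that one constraint has a positive multiplier and involves all the measurements. The other constraints may then be inactive or degenerate in any way. This covers every strictly feasible instance of the problem in \cite{MMS}.

\begin{definition}
Let $0<\varepsilon<1$. We call $X$ an $\varepsilon$-solution of \eqref{eq:cp} if $R(X)\leqslant R^*+\varepsilon$ and $\|\cA_iX-b_i\|\leqslant1+\varepsilon$ for all $i$.
\end{definition}

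We use two classical facts about a convex body $K\subset\bR^k$ with centroid $\hat\mu$. Every closed half-space that contains $\hat\mu$ contains at least a fraction $1/e$ of the volume of $K$ \cite{Grunbaum}. Moreover, $\hat\mu-K\subset k(K-\hat\mu)$ \cite[\S34]{BonnesenFenchel}.

\begin{lemma}\label{lm:volume}
If $\eta>0$ and $\max_{\mu\in K}\langle v,\mu-\hat\mu\rangle>2k^2\eta$, then
\[
\vol\{\mu\in K\mid\langle v,\mu-\hat\mu\rangle\geqslant-\eta\}\leqslant\Bigl(1-\frac1{2e}\Bigr)\vol K\leqslant2^{-1/4}\vol K .
\]
\end{lemma}
\begin{proof}
By the second fact, some $\mu^-\in K$ satisfies $\langle v,\mu^--\hat\mu\rangle<-2k\eta$. Contract the set $\{\mu\in K\mid\langle v,\mu-\hat\mu\rangle\leqslant0\}$ towards $\mu^-$ with ratio $1-\frac1{2k}$. The image lies in $K$, and its points satisfy $\langle v,\mu-\hat\mu\rangle<-\eta$. By the first fact, its volume is at least $(1-\frac1{2k})^k\vol K/e\geqslant\vol K/(2e)$.
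\end{proof}

\section{A level set method with cutting planes for \eqref{eq:cp}}

We first describe the subproblem and the cut that it yields. We then state the method, bound its complexity, and extend it to conic constraints.

\subsection{The regularized subproblem}

Fix a radius $\beta\in(0,\frac12)$, a trial multiplier $\hat\mu\in(-\beta,1+\beta)^k$, and an estimate $z\in\bR^p$ of $\cA X^*$. Let
\[
C:=[0,1]^k\cap(\hat\mu+\beta\mathbb{B}_\infty)=\prod_{i=1}^k[\underline\mu_i,\overline\mu_i].
\]
Split each constraint function as $c_i=l_i+q_i$, where
\[
l_i(Y):=\frac12\bigl(\|z_i-b_i\|^2-1\bigr)+\langle z_i-b_i,\cA_iY-z_i\rangle,\qquad q_i(Y):=\frac12\|\cA_iY-z_i\|^2 .
\]
Our subproblem is
\begin{equation}\label{eq:sub}
\min_Y\ F(Y):=R(Y)+\sum_{i=1}^k\Bigl(\overline\mu_i\,q_i(Y)+\max\bigl\{\underline\mu_i\,l_i(Y),\ \overline\mu_i\,l_i(Y)\bigr\}\Bigr).
\end{equation}
Since $q_i\geqslant0$ and $0\leqslant\overline\mu_i-\mu_i\leqslant2\beta$ for $\mu\in C$, we have
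\begin{equation}\label{eq:sandwich}
\max_{\mu\in C}\cL(Y,\mu)\leqslant F(Y)\leqslant\max_{\mu\in C}\cL(Y,\mu)+\beta\|\cA Y-z\|^2 .
\end{equation}
In particular, $F$ is bounded below. Given $D>0$, we accept any $Y$ with
\begin{equation}\label{eq:inexact}
F(Y)\leqslant\inf F+\beta D .
\end{equation}

\begin{proposition}\label{prop:ls}
Let $R=\lambda\|\cdot\|_*$ on $\bR^{m\times n}$. A matrix satisfying \eqref{eq:inexact} is obtained by solving, to accuracy $\beta D/2$, one nuclear norm regularized least-squares problem on $\bR^{(m+k)\times(n+k)}$ with $p+k$ measurements.
\end{proposition}
\begin{proof}
Let $\mu_i^0$ and $\omega_i$ be the midpoint and half-length of $[\underline\mu_i,\overline\mu_i]$. The $i$th summand in \eqref{eq:sub} is $\overline\mu_iq_i+\mu_i^0l_i+\omega_i|l_i|$. Since $\overline\mu_i>0$, its first two terms equal $\frac12\overline\mu_i\|\cA_iY-b_i'\|^2$ up to a constant, where $b_i':=z_i-(\mu_i^0/\overline\mu_i)(z_i-b_i)$.

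Put $\sigma:=k/(\beta D)$. Replace $\omega_i|l_i|$ by the minimum over $y_i\in\bR$ of $\lambda|y_i|+\frac\sigma2(\omega_il_i-\lambda y_i)^2$. This lowers each summand by an amount between $0$ and $1/(2\sigma)$, and so lowers $F$ by at most $\beta D/2$. Finally, a matrix with leading block $Y$ and with $y$ on the diagonal of its trailing $k\times k$ block has nuclear norm at least $\|Y\|_*+\|y\|_1$. Equality holds when all its other entries vanish.
\end{proof}

Solvers for \eqref{eq:ls}, such as the proximal generation method of \cite{MMS}, therefore apply to \eqref{eq:sub}. If $R$ is instead a strongly convex quadratic, duality reduces \eqref{eq:sub} to one matrix factorization and a box-constrained quadratic program in $k$ variables.

\subsection{A cut that preserves a cube around the multiplier}

Given $Y$, define $v\in\bR^k$ by
\begin{equation}\label{eq:v}
v_i:=\begin{cases}
0&\text{if }c_i(Y)<0\text{ and }\hat\mu_i<\beta,\\
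0&\text{if }c_i(Y)>0\text{ and }\hat\mu_i>1-\beta,\\
c_i(Y)&\text{otherwise.}
\end{cases}
\end{equation}
The following inequality drives both kinds of steps in our method.

\begin{lemma}\label{lm:key}
Suppose that Assumption~\ref{as} holds, that $\frac12\|z-\cA X^*\|^2\leqslant D$, and that $Y$ satisfies \eqref{eq:inexact}. With $\eta:=3\beta D$, we have
\begin{equation}\label{eq:key}
0\leqslant\cL(Y,\mu^*)-R^*\leqslant\eta+\langle v,\mu^*-\hat\mu\rangle-\beta\|v\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:growth}. Since $X^*$ is feasible, $\cL(X^*,\mu)\leqslant R^*$ for all $\mu\in C$. Let $\mu_i^+:=\overline\mu_i$ if $c_i(Y)>0$, and $\mu_i^+:=\underline\mu_i$ otherwise. By \eqref{eq:sandwich} and \eqref{eq:inexact},
\[
\cL(Y,\mu^+)\leqslant F(Y)\leqslant F(X^*)+\beta D\leqslant R^*+\eta .
\]
As $\cL(Y,\mu^*)=\cL(Y,\mu^+)+\langle c(Y),\mu^*-\mu^+\rangle$, it remains to check that
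\[
c_i(Y)(\mu_i^*-\mu_i^+)\leqslant v_i(\mu_i^*-\hat\mu_i)-\beta|v_i|\qquad\text{for each }i.
\]
In the first two cases of \eqref{eq:v}, we have $\mu_i^+=0$ and $\mu_i^+=1$, respectively. The left side is then nonpositive and the right side is zero. In the third case, either $v_i=c_i(Y)=0$ or $\mu_i^+=\hat\mu_i+\beta\operatorname{sign}v_i$, and equality holds.
\end{proof}

The term $-\beta\|v\|_1$ is what an ordinary Lagrangian cut lacks. It makes the inequality $\langle v,\mu-\hat\mu\rangle\geqslant-\eta$ valid on the whole cube $\mu^*+\beta\mathbb{B}_\infty$, however small $\eta$ is.

\subsection{The method and its complexity}

\begin{algorithm}[!h]
\caption{A level set method with cutting planes for \eqref{eq:cp}}\label{alg}
\begin{algorithmic}[1]
\Require $\kappa\geqslant1$ and $\varepsilon\in(0,1)$.
\State Set $L=\log_2(2k/\varepsilon)$, $s=\sqrt{L/k}$ and $\beta=2^{-s}/(9k^2\kappa)$.
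\State Set $K=[-\beta,1+\beta]^k$, $z=b$ and $D=k/2$.
\While{$D>\varepsilon^2/(8k)$}
\State Let $\hat\mu$ be the centroid of $K$, and let $\eta=3\beta D$.
\State Compute $Y$ satisfying \eqref{eq:inexact}, and form $v$ by \eqref{eq:v}.
\If{$\max_{\mu\in K}\langle v,\mu-\hat\mu\rangle\leqslant2k^2\eta$}
\State (Serious step) $X\leftarrow Y$, \ $z\leftarrow\cA Y$, \ $D\leftarrow3k^2\kappa\eta$.
\Else
\State (Null step) $K\leftarrow\{\mu\in K\mid\langle v,\mu-\hat\mu\rangle\geqslant-\eta\}$.
\EndIf
\EndWhile
\State Return $X$.
\end{algorithmic}
\end{algorithm}

A null step keeps a neighborhood of $\hat\mu$. Hence $K$ remains a convex body, and its centroid always lies in $(-\beta,1+\beta)^k$.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as}, Algorithm~\ref{alg} returns an $\varepsilon$-solution $X$ with $\|\cA(X-X^*)\|\leqslant\varepsilon$. The number of subproblems that it solves is at most
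\begin{equation}\label{eq:count}
6\sqrt{k\log_2(2k/\varepsilon)}+4k\log_2(9k^2\kappa)+1 .
\end{equation}
\end{theorem}
\begin{proof}
We first show by induction that
\begin{equation}\label{eq:inv}
\frac12\|z-\cA X^*\|^2\leqslant D\qquad\text{and}\qquad\mu^*+\beta\mathbb{B}_\infty\subset K .
\end{equation}
Both hold at the start, because $\|b_i-\cA_iX^*\|\leqslant1$ and $\mu^*\in[0,1]^k$. Suppose that they hold before an iteration, so that \eqref{eq:key} applies. In a null step, every $\mu\in\mu^*+\beta\mathbb{B}_\infty$ satisfies
\[
\langle v,\mu-\hat\mu\rangle\geqslant\langle v,\mu^*-\hat\mu\rangle-\beta\|v\|_1\geqslant-\eta,
\]
so the cube stays in $K$. In a serious step, $\mu^*\in K$ and \eqref{eq:key} give
\begin{equation}\label{eq:serious}
\cL(Y,\mu^*)-R^*\leqslant(1+2k^2)\eta\leqslant3k^2\eta .
\end{equation}
Then \eqref{eq:growth} gives $\frac12\|\cA Y-\cA X^*\|^2\leqslant3k^2\kappa\eta$, which is the new value of $D$. This proves \eqref{eq:inv}.

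Next we count the steps. The volume of $K$ starts at $(1+2\beta)^k\leqslant2^k$ and never falls below $(2\beta)^k$. By Lemma~\ref{lm:volume}, the total number of null steps is at most
\[
4k\log_2(1/\beta)=4\sqrt{kL}+4k\log_2(9k^2\kappa).
\]
Each serious step multiplies $D$ by $2^{-s}$, and the method stops once $D$ has been multiplied by $\varepsilon^2/(4k^2)=2^{-2L}$. So there are $\lceil2L/s\rceil\leqslant2\sqrt{kL}+1$ serious steps. Adding the two counts gives \eqref{eq:count}.

At termination, $\|\cA(X-X^*)\|\leqslant\sqrt{2D}\leqslant\varepsilon/(2\sqrt k)$, so $\|\cA_iX-b_i\|\leqslant1+\varepsilon$. Convexity and $\|\cA_iX^*-b_i\|\leqslant1$ give $c_i(X)\geqslant c_i(X^*)-\|\cA_i(X-X^*)\|$. Using $\langle\mu^*,c(X^*)\rangle=0$ and \eqref{eq:serious} for the last serious step, we obtain
\[
R(X)=\cL(X,\mu^*)-\langle\mu^*,c(X)\rangle\leqslant R^*+\frac D\kappa+\sqrt k\,\|\cA(X-X^*)\|\leqslant R^*+\varepsilon .\qedhere
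\]
\end{proof}

Neither $\kappa$ nor a bound on the multiplier needs to be known.

\begin{corollary}\label{cor:free}
There are absolute constants $c_1,c_2>0$ and a method that uses no problem constants, with the following property. Suppose that \eqref{eq:growth} holds with $\mu^*\in[0,\Lambda]^k$ and $\Lambda,\kappa\geqslant1$. Then, after any number $N\geqslant c_1k\log(2k\Lambda\kappa)$ of subproblems, the method holds an $\exp(-c_2N^2/k)$-solution.
\end{corollary}
\begin{proof}
Start with $j=\lceil\log_2(4k)\rceil$ and double $j$ after each run. Run $j$ applies Algorithm~\ref{alg} to the objective $2^{-j}R$, with inputs $4^j$ and $2^{-kj^2}$. It is aborted if it exceeds the corresponding bound \eqref{eq:count}, which is $O(kj)$. The method holds the output of the last finished run.

Once $2^j\geqslant\max\{\Lambda,\kappa\}$, the scaled problem satisfies Assumption~\ref{as} with multiplier $2^{-j}\mu^*$ and constant $4^j$. The run then returns a $2^{j-kj^2}$-solution of the original problem, and $j-kj^2\leqslant-kj^2/2$. The runs up to $j$ use $O(kj)$ subproblems in total. Hence, after $N$ subproblems, the last finished run has $j=\Omega(N/k)$.
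\end{proof}

\begin{remark}
The centroid is computed in $\bR^k$ and does not involve $R$ or $\cA$, but it is expensive for large $k$. One may instead let $K$ be an ellipsoid and use the shallow-cut update \cite[Section 3.3]{GLS}, with a coordinate cut whenever the center leaves $(-\beta,1+\beta)^k$. Each update takes $O(k^2)$ operations and multiplies the volume by $e^{-\Omega(1/k)}$. With $s=\sqrt L/k$, the same proof gives $O(k\sqrt L+k^2\log(2k\kappa))$ subproblems.
\end{remark}

\subsection{Smooth conic constraints}

Let $\cM\subset\mathbb{B}_\infty$ be a nonempty compact convex set. Let $g:\bR^p\to\bR^k$ be twice continuously differentiable, with $\langle\mu,g(\cdot)\rangle$ convex for each $\mu\in\cM$. Suppose that, for all $z,z',d\in\bR^p$,
\begin{equation}\label{eq:smooth}
\sum_{i=1}^k|\langle d,\nabla^2g_i(z)d\rangle|\leqslant\|d\|^2,\qquad\sum_{i=1}^k\|\nabla^2g_i(z)-\nabla^2g_i(z')\|_2\leqslant M\|z-z'\|.
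\end{equation}
In this subsection, $\cL(X,\mu):=R(X)+\langle\mu,g(\cA X)\rangle$. A constraint $g(\cA X)\in-\mathcal{K}$ with a closed convex cone $\mathcal{K}$, such as the semidefinite cone, corresponds to $\cM=\mathcal{K}^*\cap\mathbb{B}_\infty$.

Given $\hat\mu$ and $z$, let $C:=\cM\cap(\hat\mu+\beta\mathbb{B}_\infty)$ and choose any $\mu^0\in C$. With $d:=\cA Y-z$, the subproblem now minimizes the convex function
\begin{equation}\label{eq:sub2}
F(Y):=R(Y)+\max_{\mu\in C}\langle\mu,g(z)+g'(z)d\rangle+\frac12\sum_{i=1}^k\mu_i^0\langle d,\nabla^2g_i(z)d\rangle+\beta\|d\|^2+\frac M6\|d\|^3 .
\end{equation}
The last term is the cubic regularization of \cite{NP}.

\begin{theorem}\label{th:conic}
Let $(X^*,\mu^*)$ be a saddle point of $\cL$, with $\mu$ ranging over $\cM$ and with value $R^*$. Suppose that \eqref{eq:growth} holds with $\kappa\geqslant1$. Let $z^0$ and $D_0>0$ satisfy
\[
\frac12\|z^0-\cA X^*\|^2\leqslant D_0\qquad\text{and}\qquad24k^2\kappa M\sqrt{D_0}\leqslant1 .
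\]
For any $\varepsilon\in(0,1)$, a point $X$ with
\[
\frac12\|\cA(X-X^*)\|^2\leqslant\kappa\bigl(\cL(X,\mu^*)-R^*\bigr)\leqslant\varepsilon D_0
\]
is found with $O(\sqrt{k\log(1/\varepsilon)}+k\log(2k\kappa))$ subproblems \eqref{eq:sub2}, each solved to accuracy \eqref{eq:inexact}.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} from $K=\cM+\beta\mathbb{B}_\infty$, $z=z^0$ and $D=D_0$ until $D\leqslant\varepsilon D_0$, with
\[
L=\log_2(1/\varepsilon),\qquad s=3+\sqrt{L/k},\qquad\beta=\frac{2^{-s}}{15k^2\kappa},\qquad\eta=5\beta D+MD^{3/2}.
\]
The vector $v$ is defined as follows. Let $\mu^+$ maximize $\langle g(\cA Y),\cdot\rangle$ over $C$. Since $\hat\mu\in\inte(\cM+\beta\mathbb{B}_\infty)$, the set $\cM$ meets the interior of $\hat\mu+\beta\mathbb{B}_\infty$. The sum rule for normal cones gives $g(\cA Y)=v+v'$, where $v$ is normal to this cube at $\mu^+$ and $v'$ is normal to $\cM$ at $\mu^+$. Thus $\langle v,\mu^+-\hat\mu\rangle=\beta\|v\|_1$ and $\langle v',\mu^*-\mu^+\rangle\leqslant0$.

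Taylor's theorem and \eqref{eq:smooth} give
\[
0\leqslant F(Y)-\max_{\mu\in C}\cL(Y,\mu)\leqslant2\beta\|d\|^2+\frac M3\|d\|^3 .
\]
Under \eqref{eq:inv}, we have $\|d\|^2\leqslant2D$ at $Y=X^*$, and therefore $\cL(Y,\mu^+)\leqslant F(X^*)+\beta D\leqslant R^*+\eta$ for the computed $Y$. Together with the properties of $v$ and $v'$, this gives \eqref{eq:key}. So \eqref{eq:inv} and \eqref{eq:serious} follow by the same induction as before, and there are at most $4k\log_2(2/\beta)$ null steps.

A serious step multiplies $D$ by $2^{-s}+\theta$, where $\theta:=3k^2\kappa M\sqrt D$. Initially $\theta\leqslant\frac18$, so this factor is at most $\frac14$ and $\theta$ is at least halved. After $\lceil s\rceil$ serious steps, the factor is at most $2^{1-s}$. There are thus at most $s+L/(s-1)+2$ serious steps.
\end{proof}

\section{A matching lower bound for \eqref{eq:cp}}

We now show that a much wider choice of subproblems cannot improve the leading term of Theorem~\ref{th:upper} by more than a constant factor.

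\subsection{The oracle model}

\begin{definition}
A loss with $J$ kinks is a convex function $\ell:\bR^p\to\bR$ that is a polynomial of degree at most two on each connected component of the complement of at most $J$ hyperplanes.

A $J$-method knows $b$, $\kappa$, $\varepsilon$ and all dimensions, and accesses $R$ and $\cA$ only through calls to an oracle. In each call, it submits a loss $\ell$ with $J$ kinks. It receives a minimizer $X$ of $R(X)+\ell(\cA X)$, chosen by the oracle, together with $R(X)$ and $\cA X$. The method may be randomized, and its other computations are unrestricted.
\end{definition}

Such losses allow arbitrary weights, shifts and linear combinations of the measurements. They also allow exact or quadratic penalties on linearized constraints. The subproblem \eqref{eq:sub} has $k$ kinks. In the instances below, $R$ is polyhedral with compact domain, so minimizers always exist.

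\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $k,J,N\geqslant1$ and $\varepsilon\in(0,1)$. Suppose that a $J$-method makes at most $N$ calls and returns an $\varepsilon$-solution with probability at least $\frac12$ on every instance with $k$ constraints that satisfies Assumption~\ref{as} with $\kappa=4$. Then
\[
N\geqslant c_0\min\Bigl\{\sqrt{k\log(1/\varepsilon)},\ \frac{\log(1/\varepsilon)}{\log(2kJ)}\Bigr\}.
\]
This remains true if $R$ is restricted to linear functions on the unit simplex and $p_i=2$ for all $i$.
\end{theorem}

Combining Theorems~\ref{th:upper} and \ref{th:lower} gives the exact order.

\begin{corollary}
Let $J\geqslant k$, $\kappa\geqslant4$ and $\log(1/\varepsilon)\geqslant k\log^2(2kJ\kappa)$. The worst-case number of subproblems needed to find an $\varepsilon$-solution under Assumption~\ref{as} is $\Theta(\sqrt{k\log(1/\varepsilon)})$, for both deterministic and randomized $J$-methods.
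\end{corollary}

The proof exploits the fact that the constraints have curved boundaries while the kinks of a loss are flat. Near a random point of these boundaries, the loss has no kink. A call then reveals, on average, only a bounded number of bits about the $k$ multipliers.

\subsection{A random family of instances}

Let $p_i=2$ and $b_i=0$, so that the constraints say that each $\cA_iX$ lies in the unit disk. Set
\[
\delta:=\frac1{8k},\qquad a:=\frac\delta{32k},\qquad\alpha:=(2^{15}k^2J)^{-2},\qquad\gamma_t:=2^{-4-3t/k},\qquad\tau_t:=\prod_{j=0}^t(\alpha\gamma_j).
\]
For $t=0,1,\ldots$, level $t$ consists of a number $r_t$ and, for each $i$, a unit vector $w_i^t\in\bR^2$ and numbers $\mu_i^t,\beta_i^t$. Let $u_i^t$ be the rotation of $w_i^t$ by $\pi/2$. Write $w^t:=(w_1^t,\ldots,w_k^t)$ and $q^t:=(\mu_1^tw_1^t,\ldots,\mu_k^tw_k^t)$.

Level $0$ has $w_i^0=(1,0)$, $\mu_i^0=\frac12$, $\beta_i^0=\frac14$ and $r_0=0$. To pass from level $t$ to level $t+1$, let $j:=1+(t\bmod k)$. Draw a uniform sign $\varsigma\in\{-1,1\}$ and uniform angles $\theta_1,\ldots,\theta_k\in[-a\tau_t,a\tau_t]$, all independently. Let $w_i^{t+1}$ be the rotation of $w_i^t$ by $\theta_i$, and set
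\begin{align*}
(\mu_j^{t+1},\beta_j^{t+1})&:=(\mu_j^t+\varsigma\beta_j^t/2,\ \beta_j^t/4),\\
(\mu_i^{t+1},\beta_i^{t+1})&:=(\mu_i^t,\ (1-2\delta)\beta_i^t)\qquad\text{for }i\ne j,\\
r_{t+1}&:=r_t-\langle q^t,w^{t+1}-w^t\rangle+\delta\tau_t^2/2 .
\end{align*}
The intervals $[\mu_i^t-\beta_i^t,\mu_i^t+\beta_i^t]$ are nested, so they lie in $[\frac14,\frac34]$. In $t$ steps, each index plays the role of $j$ at most $t/k+1$ times. Since $(1-2\delta)^k\geqslant\frac12$, it follows that $\beta_i^t\geqslant\gamma_t$.

With each level we associate a box of dual vectors, a norm, a ball and a convex function on $\bR^{2k}$:
\begin{align*}
Q_t&:=\bigl\{q\mid|\langle q_i,w_i^t\rangle-\mu_i^t|\leqslant\beta_i^t\text{ and }|\langle q_i,u_i^t\rangle|\leqslant\tau_t\text{ for all }i\bigr\},\\
\|d\|_{(t)}&:=\max_{q\in Q_t}\langle q-q^t,d\rangle=\sum_{i=1}^k\bigl(\beta_i^t|\langle d_i,w_i^t\rangle|+\tau_t|\langle d_i,u_i^t\rangle|\bigr),\\
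B_t&:=\bigl\{z\mid\|z-w^t\|_{(t)}\leqslant\tau_t^2\bigr\},\\
h_t(z)&:=r_t+\max_{q\in Q_t}\langle q,w^t-z\rangle=r_t-\langle q^t,z-w^t\rangle+\|z-w^t\|_{(t)} .
\end{align*}
The ball $B_t$ is a cross-polytope. Its $4k$ vertices are obtained by adding $\pm\tau_tu_i^t$ or $\pm(\tau_t^2/\beta_i^t)w_i^t$ to the $i$th block of $w^t$. We will use the bounds
\begin{equation}\label{eq:sizes}
\tau_t\leqslant\alpha\beta_i^t,\qquad\tau_{t+1}\leqslant\alpha\tau_t,\qquad\tau_{t+1}^2/\beta_i^{t+1}\leqslant\alpha\tau_t^2,\qquad\alpha\leqslant\delta/32 .
\end{equation}

\begin{lemma}\label{lm:nest}
The following statements hold for every outcome of the step from level $t$ to level $t+1$.
\begin{enumerate}[(i)]
\item Every $q\in Q_{t+1}$ satisfies $\varsigma(\langle q_j,w_j^t\rangle-\mu_j^t)>0$.
\item $B_{t+1}\subset\inte B_t$, and $h_{t+1}\geqslant h_t$ on $B_{t+1}$.
\item $h_{t+1}<h_t$ outside $\inte B_t$.
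\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tau=\tau_t$. Let $q\in Q_{t+1}$, and write $q_i=\xi_iw_i^{t+1}+\zeta_iu_i^{t+1}$. By \eqref{eq:sizes},
\[
|\langle q_i,w_i^t\rangle-\xi_i|\leqslant\theta_i^2/2+\tau_{t+1}|\theta_i|\leqslant\tau^2\leqslant\delta\beta_i^t,\qquad|\langle q_i,u_i^t\rangle|\leqslant|\theta_i|+\tau_{t+1}\leqslant(1-\delta)\tau .
\]
Since $\varsigma(\xi_j-\mu_j^t)\geqslant\beta_j^t/4$, this proves (i). Moreover, $|\xi_i-\mu_i^t|\leqslant(1-2\delta)\beta_i^t$ for all $i$, including $i=j$. Hence
\begin{equation}\label{eq:Qnest}
Q_{t+1}-q^t\subset(1-\delta)(Q_t-q^t).
\end{equation}

Next, $\|w^{t+1}-w^t\|_{(t)}\leqslant\sum_i(\theta_i^2+\tau|\theta_i|)\leqslant2ka\tau^2=\delta\tau^2/16$. By \eqref{eq:sizes}, each vertex $z$ of $B_{t+1}$ satisfies $\|z-w^{t+1}\|_{(t)}\leqslant2\alpha\tau^2\leqslant\delta\tau^2/16$. The same bound then holds on all of $B_{t+1}$. In particular, $\|z-w^t\|_{(t)}\leqslant\delta\tau^2/8$ on $B_{t+1}$, so $B_{t+1}\subset\inte B_t$.

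The definition of $r_{t+1}$ gives, for all $z$,
\begin{equation}\label{eq:diff}
h_{t+1}(z)-h_t(z)=\frac{\delta\tau^2}2+\max_{q\in Q_{t+1}}\langle q-q^t,w^{t+1}-z\rangle-\|z-w^t\|_{(t)} .
\end{equation}
By \eqref{eq:Qnest}, the maximum is at most $(1-\delta)\|z-w^{t+1}\|_{(t)}$ in absolute value. On $B_{t+1}$, the right side of \eqref{eq:diff} is therefore at least $\delta\tau^2(\frac12-\frac1{16}-\frac18)>0$. This proves (ii). If $\|z-w^t\|_{(t)}\geqslant\tau^2$, it is at most $\delta\tau^2(\frac12+\frac1{16})-\delta\|z-w^t\|_{(t)}<0$. This proves (iii).
\end{proof}

Fix $T\geqslant1$. An instance is a list of columns, where a column is a pair $(y^s,f_s)\in\bR^{2k}\times\bR$. For $t=0,\ldots,T$, the list contains the $4k$ columns of level $t$, namely $(y,h_t(y))$ for the vertices $y$ of $B_t$, in a fixed order. Ten more columns follow. One of them, at a uniformly random position $s^*$ independent of the levels, is $(w^T,r_T)$. The other nine are copies of the first column. The variable is a vector $x$, and
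\[
\cA x:=\sum_sx_sy^s,\qquad R(x):=\begin{cases}\sum_sx_sf_s&\text{if }x\geqslant0\text{ and }\sum_sx_s=1,\\+\infty&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lm:instance}
Every such instance satisfies Assumption~\ref{as} with $\kappa=4$. If $6k\varepsilon<\tau_T^2$, then every $\varepsilon$-solution $x$ has $x_{s^*}>\frac12$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:nest}, each column $s\ne s^*$ satisfies $y^s\notin\inte B_T$ and $f_s\geqslant h_T(y^s)$. Thus $f_s+\langle q^T,y^s-w^T\rangle\geqslant r_T+\tau_T^2$. Let $\mu^*:=\mu^T\in[\frac14,\frac34]^k$. For $x$ in the simplex and $z=\cA x$, we have $c_i(x)=\langle w_i^T,z_i-w_i^T\rangle+\frac12\|z_i-w_i^T\|^2$. Hence
\[
\cL(x,\mu^*)\geqslant r_T+\tau_T^2(1-x_{s^*})+\frac18\|z-w^T\|^2 .
\]
The unit vector at position $s^*$ is feasible and has value $r_T$. So it is optimal, and \eqref{eq:growth} holds with $\kappa=4$. An $\varepsilon$-solution has $c_i(x)\leqslant\frac32\varepsilon$, and so $\cL(x,\mu^*)\leqslant r_T+3k\varepsilon$. This gives $1-x_{s^*}<\frac12$.
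\end{proof}

\subsection{The information revealed by one subproblem}

We say that level $t$ \emph{blocks} a loss $\ell$ if $\partial\ell(z)\cap Q_t=\emptyset$ for all $z\in B_t$.

\begin{lemma}\label{lm:block}
If a level $t\leqslant T$ blocks $\ell$, then $R(x)+\ell(\cA x)$ has a minimizer that is supported on the columns of levels $0,\ldots,t$ and is determined by $\ell$ and these levels.
\end{lemma}
\begin{proof}
Consider the same problem with only the columns of levels $0,\ldots,t$ and one auxiliary column $(w^t,r_t)$. Let $\tilde x$ be its minimizer of least norm, and let $z$ be the corresponding convex combination of the points $y^s$ and $w^t$. By optimality, there are $q\in\partial\ell(z)$ and $\phi\in\bR$ such that
\begin{equation}\label{eq:kkt}
f+\langle q,y\rangle\geqslant\phi
\end{equation}
for all columns $(y,f)$ of this problem, with equality on the support of $\tilde x$. For $y\in B_t$, the pair $(y,h_t(y))$ is a convex combination of the auxiliary column and the columns of level $t$. Therefore
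\begin{equation}\label{eq:minorant}
h_t(y)+\langle q,y\rangle\geqslant\phi\qquad\text{for all }y\in B_t .
\end{equation}

Suppose that the auxiliary column has positive weight. Then \eqref{eq:minorant} is an equality at the interior point $w^t$. So $w^t$ is a global minimizer of the convex function $h_t+\langle q,\cdot\rangle$, and $q\in-\partial h_t(w^t)=Q_t$. By Lemma~\ref{lm:nest}(iii), a column of an earlier level has $f>h_t(y)$. It therefore satisfies \eqref{eq:kkt} strictly and has weight zero. This forces $z\in B_t$, contrary to the blocking assumption. Hence the auxiliary column has weight zero.

By Lemma~\ref{lm:nest}(ii), the column $s^*$ and all columns of later levels satisfy $y\in B_t$ and $f\geqslant h_t(y)$. By \eqref{eq:minorant}, they satisfy \eqref{eq:kkt}. So do the copies of the first column. Thus $\tilde x$, padded with zeros, is optimal for the full problem.
\end{proof}

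\begin{lemma}\label{lm:plane}
Given levels $0,\ldots,t$, a fixed hyperplane meets $B_{t+1}$ with probability at most $1/(16J)$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_t$. Let the hyperplane be the zero set of
\[
P(z)=P_0+\sum_{i=1}^k\langle\xi_iw_i^t+\zeta_iu_i^t,z_i\rangle,
\]
and let $S:=\max_i(\tau|\zeta_i|+\tau^2|\xi_i|)>0$. By \eqref{eq:sizes}, moving from $w^{t+1}$ to a vertex of $B_{t+1}$ in block $i$ changes $P$ by at most $\alpha\tau(|\zeta_i|+\tau|\xi_i|)$ or $\alpha\tau^2(|\zeta_i|+|\xi_i|)$. Both are at most $\alpha S$. So the hyperplane can meet $B_{t+1}$ only if $|P(w^{t+1})|\leqslant\alpha S$.

Choose $i$ attaining $S$, and condition on the other angles. Then
\[
P(w^{t+1})=\psi(\theta_i),\qquad\text{where }\psi(\theta)=\text{const}+\xi_i\cos\theta+\zeta_i\sin\theta .
\]
We bound the length of $E:=\{\theta\in[-a\tau,a\tau]\mid|\psi(\theta)|\leqslant\alpha S\}$.

If $|\zeta_i|\geqslant\tau|\xi_i|$, then $|\psi'|\geqslant|\zeta_i|/2\geqslant S/(4\tau)$ on the interval. So $E$ has length at most $8\alpha\tau$.

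Otherwise, $|\psi''|\geqslant|\xi_i|/2\geqslant S/(4\tau^2)$ on the interval. The set where $|\psi'|\leqslant\sqrt\alpha S/(2\tau)$ is then an interval of length at most $4\sqrt\alpha\tau$. On each of the at most two remaining intervals, $\psi$ is monotone, and the part of $E$ there has length at most $4\sqrt\alpha\tau$.

In both cases, $E$ has length at most $12\sqrt\alpha\tau$. Its probability is at most $6\sqrt\alpha/a\leqslant1/(16J)$.
\end{proof}

\begin{lemma}\label{lm:two}
Given levels $0,\ldots,t$, a fixed loss $\ell$ with $J$ kinks is blocked by level $t+2$ with probability at least $2/5$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:plane}, $B_{t+1}$ misses all $J$ hyperplanes with probability at least $15/16$. Condition on such a level $t+1$. Then $\ell$ is quadratic on a neighborhood of $B_{t+1}$. Let $j$ and $\varsigma$ be the index and sign used in the next step, and let $\nabla_j\ell$ be the $j$th block of the gradient. The function
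\[
P(z):=\langle\nabla_j\ell(z),w_j^{t+1}\rangle-\mu_j^{t+1}
\]
is affine on $B_{t+1}$. With probability at least $15/16$, we have $P\geqslant0$ on all of $B_{t+2}$ or $P\leqslant0$ on all of $B_{t+2}$. This is trivial if $P$ is constant, and follows from Lemma~\ref{lm:plane} otherwise.

The set $B_{t+2}$ does not depend on $\varsigma$. So, with conditional probability at least $\frac12$, we have $\varsigma P\leqslant0$ on $B_{t+2}$. By Lemma~\ref{lm:nest}(i), level $t+2$ then blocks $\ell$. Finally, $\frac12(\frac{15}{16})^2>\frac25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume that the method makes exactly $N$ calls. Let $T:=25N$, and suppose that $6k\varepsilon<\tau_T^2$. Draw an infinite sequence of levels and the position $s^*$, and form the instance from levels $0,\ldots,T$. The oracle uses the following rule. If some level $t\leqslant T$ blocks the submitted loss, it returns the minimizer of Lemma~\ref{lm:block} for the least such $t$. Otherwise it returns the minimizer of least norm.

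Condition on the random seed of the method. We define stopping times $0=t_0<t_1<\cdots$ such that, as long as $t_\nu\leqslant T$, the first $\nu$ answers are determined by levels $0,\ldots,t_\nu$. If $t_{\nu-1}\leqslant T$, the $\nu$th loss is determined by levels $0,\ldots,t_{\nu-1}$. Let $t_\nu$ be the first of the levels $t_{\nu-1}+2,\ t_{\nu-1}+4,\ldots$ that blocks it. Lemma~\ref{lm:block} shows that the stated property is preserved. We end the sequence at $\nu=N$, or as soon as it exceeds $T$.

By Lemma~\ref{lm:two}, each increment has conditional expectation at most $5$. By Markov's inequality, the sequence exceeds $T$ with probability at most $5N/T=\frac15$. The complementary event, and the output of the method on that event, are determined by the levels and do not depend on $s^*$. A point of the simplex has at most one coordinate larger than $\frac12$. By Lemma~\ref{lm:instance}, the method therefore succeeds with probability at most $\frac15+\frac1{10}$. Averaging over the seed shows that on some instance its success probability is less than $\frac12$, a contradiction.

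It follows that $6k\varepsilon\geqslant\tau_T^2$. Hence
\[
\log_2\frac1\varepsilon\leqslant\log_2(6k)+2(T+1)\Bigl(4+\log_2\frac1\alpha\Bigr)+\frac{3T(T+1)}k=O\Bigl(N\log(2kJ)+\frac{N^2}k\Bigr),
\]
which is the claimed bound.
\end{proof}

\begin{remark}
The hard instances depend on the number of calls. Theorem~\ref{th:lower} is thus consistent with local quadratic convergence of SQP methods on each fixed instance. It shows that such convergence cannot be uniform over instances, even for fixed $k$ and $\kappa$.
\end{remark}

\section{Conclusion and future work}

At high accuracy, a convex problem with $k$ least-squares constraints costs $\Theta(\sqrt{k\log(1/\varepsilon)})$ regularized subproblems under Assumption~\ref{as}. A level set method can therefore converge globally and superlinearly for any number of constraints, without nonsingularity or semismoothness of a value function.

Three questions remain open. First, our lower bound concerns methods for general convex regularizers. We have not proved it for the nuclear norm alone, whose homogeneity gives additional structure. Second, we do not know whether a bound of order $\sqrt{\log(1/\varepsilon)}$ holds for fixed $k$ when \eqref{eq:growth} is replaced by the mere existence of a multiplier. Third, we have counted subproblems only. The $k$ additional measurements in Proposition~\ref{prop:ls} receive large weights as $D$ decreases, and their effect on the inner solver calls for analysis and numerical study.

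\begin{thebibliography}{99}\small

\bibitem{ABDFR} Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., Roy, S.: Level-set methods for convex optimization. Math. Program. 174, 359--390 (2019)

\bibitem{BF} van den Berg, E., Friedlander, M.P.: Probing the Pareto frontier for basis pursuit solutions. SIAM J. Sci. Comput. 31, 890--912 (2008)

\bibitem{BonnesenFenchel} Bonnesen, T., Fenchel, W.: Theorie der konvexen K\"orper. Springer, Berlin (1934)

\bibitem{CMS} Chen, R., Ma, J., Sun, D.F.: On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977 (2025)

\bibitem{FS} Fern\'andez, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. 125, 47--73 (2010)

\bibitem{Fletcher} Fletcher, R.: Practical Methods of Optimization, 2nd edn. Wiley, Chichester (1987)

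\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

\bibitem{Grunbaum} Gr\"unbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10, 1257--1261 (1960)

\bibitem{LSY} Li, Q., Sun, D.F., Yuan, Y.: An efficient sieving-based secant method for sparse optimization problems with least-squares constraints. SIAM J. Optim. 34, 2038--2066 (2024)

\bibitem{LST} Li, X., Sun, D.F., Toh, K.-C.: On efficiently solving the subproblems of a level-set method for fused lasso problems. SIAM J. Optim. 28, 1842--1866 (2018)

\bibitem{LPS} Liu, A., Paes Leme, R., Schneider, J.: Optimal contextual pricing and extensions. In: Proc. ACM-SIAM Symposium on Discrete Algorithms (2021)

\bibitem{MMS} Ma, C., Ma, J., Sun, D.F.: A level set method with secant iterations for the least-squares constrained nuclear norm minimization. arXiv:2603.12812 (2026)

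\bibitem{MHB} Marsten, R.E., Hogan, W.W., Blankenship, J.W.: The Boxstep method for large-scale optimization. Oper. Res. 23, 389--405 (1975)

\bibitem{MS} Mordukhovich, B.S., Sarabi, M.E.: Criticality of Lagrange multipliers in variational systems. SIAM J. Optim. 29, 1524--1557 (2019)

\bibitem{NY} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

\bibitem{NN} Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)

\bibitem{NP} Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. 108, 177--205 (2006)

\bibitem{RN} Rodomanov, A., Nesterov, Y.: Greedy quasi-Newton methods with explicit superlinear convergence. SIAM J. Optim. 31, 785--811 (2021)

\bibitem{UKKL} Usmanova, I., Kamgarpour, M., Krause, A., Levy, K.: Fast projection onto convex smooth constraints. In: Proc. International Conference on Machine Learning (2021)

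\bibitem{Wright} Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. 11, 253--275 (1998)

\bibitem{WWH} Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)

\bibitem{Xu} Xu, Y.: First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim. 32, 1759--1790 (2022)

\end{thebibliography}

\end{document}
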